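# THE SLOWEST RATE OF CONVERGENCE IN COMPUTABLE ERGODIC THEOREMS AND PREDICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodic theorems have no general rate of convergence, and for computable systems they need not have a computable one. We determine the slowest rate that a computable system can have.

Let $\varepsilon_n$ be the error at stage $n$ of a computable increasing approximation to Chaitin's $\Omega$. For every computable measure-preserving system and every $L^1$-computable observable or subadditive process, the error in Birkhoff's or Kingman's theorem obeys a central limit theorem and a law of the iterated logarithm with variance $V\varepsilon_n$. Neither mixing nor a second moment is assumed. The factor $V$ is an invariant function. It may vanish, and it may be positive almost surely. For ergodic systems, the error divided by $\varepsilon_n$ tends in probability to a constant, which is positive exactly when the limit of the averages is Martin-Löf random.

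We deduce the same laws for the average logarithmic loss of every sufficiently general prediction on every computable stationary model.

*2020 Mathematics Subject Classification.* 03D32, 37A30, 60F15, 68Q30.

## §1. Introduction

A basic question about a method of prediction is how quickly its performance settles down. Miyabe [14] recently answered one form of this question. Fix a computable model measure $\mu$. For every sufficiently general computable prediction, the sum of the expected KL errors is a left-c.e. Martin-Löf random real. By a theorem of Barmpalias and Lewis-Pye [2], the tail of this sum is asymptotic to a multiple of
$$\varepsilon_n=\Omega-\Omega_n,$$
where $(\Omega_n)$ is a computable increasing approximation to Chaitin's $\Omega$.

That result concerns an expectation and uses the monotonicity of the partial sums. An observer sees a single sample, along which frequencies and average losses fluctuate. For stationary models these quantities converge by the theorems of Birkhoff, Kingman, and Shannon–McMillan–Breiman. This article asks how fast they converge when the model is computable.

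The known answers are mostly negative. No rate is valid for all systems [12], and no redundancy rate is valid for all stationary ergodic sources [18]. V'yugin [19] found a computable stationary measure whose frequencies have no computable rate. Avigad, Gerhardy, and Towsner [1] showed that a rate in Birkhoff's theorem can be computed from the $L^2$-norm of the limit. In particular, it is computable for computable ergodic systems (see also [7]). Upcrossing and oscillation inequalities [9, 10] control the number and size of the fluctuations, but do not say when they occur.

We show that there is an exact slowest rate, and that the fluctuations at this rate are conditionally Gaussian. Let $(g_n)$ be a computable subadditive process in the sense of Section 2.3, for example the Birkhoff sums of an $L^1$-computable function. Let $\gamma=\lim g_n/n$. We find a finite invariant function $V\ge0$ such that
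$$\frac{g_n/n-\gamma}{\sqrt{\varepsilon_n}}\Rightarrow\sqrt V\,N,\qquad
\limsup_{n\to\infty}\frac{\pm(g_n/n-\gamma)}{\sqrt{2\varepsilon_n\ln\ln(1/\varepsilon_n)}}=\sqrt V\quad\text{a.s.},$$
where $N$ is standard normal and independent of $V$. Both laws follow from an almost sure approximation by Brownian motion (Theorem 4.1). Where $V=0$, they give only upper bounds.

Ergodic systems have $V=0$, and their slowest rate is different. The error divided by $\varepsilon_n$ tends in probability to a constant, which is positive if and only if $\gamma$ is Martin-Löf random (Theorem 4.3). For positive nondecreasing $\varphi$, the error is almost surely $O(\varphi(\varepsilon_n))$ for all computable subadditive processes on ergodic systems if and only if $\int_0^1dt/\varphi(t)<\infty$ (Theorem 4.3 and Proposition 4.4).

We then return to prediction. There is one computable measure $\nu$ such that the average logarithmic loss of every prediction dominating $\nu$ obeys these limit laws on every computable stationary model (Theorem 5.1). This covers Solomonoff's prediction. The same holds for Shannon information and Kolmogorov complexity per symbol. Both scales, $\sqrt{\varepsilon_n}$ and $\varepsilon_n$, are attained by the loss (Propositions 5.2 and 5.4). In fact, $V>0$ with positive probability for all sufficiently general computable stationary models (Corollary 5.3). We do not determine which randomness notion makes an individual sequence obey the almost sure laws.

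The idea of reading a learning rate from [2] is Miyabe's. The comparison of ergodic averages with a reversed martingale comes from Jones, Kaufman, Rosenblatt, and Wierdl [10]. Our truncation follows Heyde and Scott [8], and the embedding of reversed martingales in Brownian motion is due to Scott and Huggins [17] (see also [4]). Those limit theorems assume that the variances behave regularly and that individual increments are negligible. Here both properties are derived from the randomness of $\Omega$. We also need an oscillation estimate for integrable subadditive processes, which is proved in Section 3.

## §2. Preliminaries

We collect the notation and the facts about randomness and martingales that we need.

### 2.1. Notations

For $X\in\{0,1\}^{\mathbb N}$, let $X_{\le n}=X_1\dots X_n$. Measures are probability measures. A *semi-measure* is a function $\xi:\{0,1\}^*\to[0,1]$ with $\xi(\sigma)\ge\xi(\sigma0)+\xi(\sigma1)$. It *dominates* $\nu$ if $\nu\le C\xi$ for some constant $C$. Following [14], a property holds for all *sufficiently general* members of a class if it holds for all members dominating one fixed computable member.

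We write $E[F;A]$ for $E[F\mathbf 1_A]$ and $\Rightarrow$ for convergence in distribution. The symbols $o_P$ and $O_P$ denote estimates in probability. In almost sure estimates, the implied constants may depend on the sample point. Put
$$\Phi(y)=\min(y^2,|y|),\qquad \Lambda(y)=\min(|y|,|y|^3).$$

### 2.2. Approximations to $\Omega$

For algorithmic randomness, see [5]. Fix a computable sequence of rationals $0=\Omega_0<\Omega_1<\cdots$ whose limit $\Omega<1$ is Martin-Löf random (ML-random). Put
$$\varepsilon_n=\Omega-\Omega_n,\qquad z_n=\Omega_n-\Omega_{n-1}.$$
We use the following theorem in relativized form.

**Theorem 2.1** ([2], see also [13]). *Suppose that $\Omega$ is ML-random relative to $Z$. Let $(\alpha_n)$ be a nondecreasing $Z$-computable sequence of reals with finite limit $\alpha$. Then*
$$\partial\alpha=\lim_n\frac{\alpha-\alpha_n}{\varepsilon_n}$$
*exists, is finite, and does not depend on the choice of $(\alpha_n)$. It is positive if and only if $\alpha$ is ML-random relative to $Z$.*

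The theorem is usually stated for rational $\alpha_n$. That case gives $2^{-n}=o(\varepsilon_n)$, and the case of reals follows by approximation within $O(2^{-n})$.

**Corollary 2.2.**

(i) *Every computable nonincreasing sequence with limit $0$ is $o(\varepsilon_n)$.*

(ii) *If $m(n)$ is computable, nondecreasing, and unbounded, then $\varepsilon_{m(n)}/\varepsilon_n\to1$.*

(iii) *If $\Omega$ is ML-random relative to $Z$ and $(b_n)$ is $Z$-computable, nonnegative, and summable, then $b_n=o(\varepsilon_n)$.*

*Proof.* For (i), use $\partial0=0$. For (ii), compare the approximations $\Omega_{m(n)}$ and $\Omega_n$. For (iii), compare $\sum_{j<n}b_j$ and $\sum_{j\le n}b_j$. ⊣

The next lemma is a standard form of van Lambalgen's argument.

**Lemma 2.3.** *If $P$ is a computable measure on $\{0,1\}^{\mathbb N}$, then $\Omega$ is ML-random relative to $P$-almost every $Z$.*

*Proof.* Let $(O_n^Z)$ be a universal oracle ML-test on $(0,1)$. The sets
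$$O'_n=\bigl\{t:P\{Z:t\in O^Z_{2n}\}>2^{-n}\bigr\}$$
are uniformly c.e. open. By Fubini's theorem and Markov's inequality, $O'_n$ has Lebesgue measure at most $2^{-n}$. If the lemma failed, $\Omega$ would lie in $O'_n$ for all large $n$. ⊣

The following lemma will supply the Lyapunov condition for our limit theorems.

**Lemma 2.4.** *Suppose that $\Omega$ is ML-random relative to $Z$. Let $\pi_k$ be the uniform distribution on a finite list of reals, computable from $Z$ uniformly in $k$. If $\sum_k\int\Phi\,d\pi_k<\infty$, then*
$$\sum_k\int\Lambda\bigl(y/\sqrt{\varepsilon_k}\bigr)\,d\pi_k(y)<\infty.$$

*Proof.* For $t\in(0,1)$, let
$$F(t)=\sum_{k:\ \Omega_k<t}\int\Lambda\bigl(y/\sqrt{t-\Omega_k}\bigr)\,d\pi_k(y).$$
This function is lower semicomputable relative to $Z$. Splitting the integral at $u=y^2$ gives
$$\int_0^1\Lambda(y/\sqrt u)\,du\le\min(4y^2,2|y|)\le4\Phi(y).$$
Hence $F$ is Lebesgue integrable. It is thus an integral test relative to $Z$, and $F(\Omega)<\infty$. ⊣

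### 2.3. Computable subadditive processes

A *computable system* is a computable measure $\mu$ on $\{0,1\}^{\mathbb N}$ with a $\mu$-preserving map $T$ that is computable $\mu$-almost everywhere. We code other computable products of finite sets in $\{0,1\}^{\mathbb N}$ without comment.

A *computable subadditive process* on such a system is a uniformly computable sequence $(g_n)_{n\ge1}$ in $L^1(\mu)$ with
$$g_{m+n}\le g_m+g_n\circ T^m\quad\text{a.e.},\qquad \inf_na_n>-\infty,\quad\text{where }a_n=Eg_n/n.$$
The basic example is $g_n=\sum_{i<n}f\circ T^i$ for an $L^1$-computable $f$. By Kingman's theorem [11], $g_n/n$ converges almost surely and in $L^1$ to an invariant function $\gamma$.

For an invertible measure-preserving map $S$, let
$$F^*=\sup_{I\ni0}\frac1{|I|}\sum_{i\in I}|F\circ S^i|,$$
where $I$ ranges over finite intervals of integers. We have
$$P(F^*>\lambda)\le\frac{2E|F|}{\lambda},\qquad E\min\bigl(1,(F^*)^2\bigr)\le16\,E\Phi(F).\tag{1}$$
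The first bound is the maximal ergodic inequality, applied to $S$ and $S^{-1}$. It implies $P(F^*>\lambda)\le4\lambda^{-1}E[|F|;|F|>\lambda/2]$. Integrating this against $2\lambda\,d\lambda$ on $(0,1)$ gives the second.

### 2.4. Reversed martingales

Let $(\mathcal G_k)$ be a decreasing sequence of $\sigma$-fields, and write $E_k=E[\,\cdot\mid\mathcal G_{k+1}]$.

**Lemma 2.5.** *Let $\zeta_k$ be square integrable and $\mathcal G_k$-measurable. Then $\sum_k\zeta_k$ converges almost surely under either of the following assumptions.*

(i) *$\zeta_k\ge0$ and $\sum_kE_k\zeta_k<\infty$ almost surely.*

(ii) *$E_k\zeta_k=0$ and $\sum_kE_k\zeta_k^2<\infty$ almost surely.*

*Proof.* Let $v_k=E_k\zeta_k$ in case (i) and $v_k=E_k\zeta_k^2$ in case (ii). The indicator $e_k$ of $\{\sum_{j\ge k}v_j\le1\}$ is $\mathcal G_{k+1}$-measurable and eventually equals $1$. Moreover, $\sum_ke_kv_k\le1$.

In case (i), $E\sum_ke_k\zeta_k\le1$. In case (ii), the series $\sum_ke_k\zeta_k$ converges in $L^2$. Its tails form a reversed martingale, so it also converges almost surely. ⊣

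We need the embedding of [17] together with an independence statement, so we include the construction.

**Lemma 2.6.** *Let each $Y_k$ be bounded and $\mathcal G_k$-measurable, with $E_kY_k=0$ and $\sum_kEY_k^2<\infty$. On an extension of the probability space, there are decreasing $\sigma$-fields $\mathcal H_k\supseteq\mathcal G_k$, $\mathcal H_k$-measurable variables $\theta_k\ge0$, and a standard Brownian motion $W$ independent of $\bigcap_k\mathcal G_k$, such that:*

(i) *$\sum_{j\ge k}Y_j=W\bigl(\sum_{j\ge k}\theta_j\bigr)$ for every $k$;*

(ii) *$Y_k$ has the same conditional law given $\mathcal H_{k+1}$ as given $\mathcal G_{k+1}$;*

(iii) *$E[\theta_k\mid\mathcal H_{k+1}]=E_kY_k^2$ and $E[\theta_k^2\mid\mathcal H_{k+1}]\le CE_kY_k^4$, with an absolute constant $C$.*

*Proof.* Skorokhod embedding [15, Section VI.5] assigns measurably to each centered law of bounded support a bounded stopped Brownian path $w$ whose final value $w(\theta)$ has that law. We have $E\theta=Ew(\theta)^2$. The Burkholder–Davis–Gundy and Doob inequalities give $E\theta^2\le CEw(\theta)^4$.

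Apply this to the conditional law of $Y_k$ given $\mathcal G_{k+1}$. Given the original sample point, draw $(w_k,\theta_k)$ from the resulting path law conditioned on $w_k(\theta_k)=Y_k$, independently for different $k$. Let $\mathcal H_k$ be generated by $\mathcal G_k$ and the pairs $(w_j,\theta_j)$ with $j\ge k$.

The law used to draw the pairs with $j>k$ is $\mathcal G_{k+1}$-measurable, which gives (ii). Given $\mathcal H_{k+1}$, the path $w_k$ therefore has the unconditioned law of the embedding. This gives (iii).

Run $w_k$ during $[2^{-k-1},2^{-k}]$, using a deterministic time change from this interval onto $[0,\infty]$, and start it at $\sum_{j>k}Y_j$. Reveal $\mathcal H_k$ at time $2^{-k}$. The result is a square integrable martingale starting at $0$. It is continuous, including at time $0$ by Doob's inequality. At time $2^{-k}$, its value is $\sum_{j\ge k}Y_j$ and its quadratic variation is $\sum_{j\ge k}\theta_j$.

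By the Dambis–Dubins–Schwarz theorem [15, Theorem V.1.7], this martingale is a Brownian motion $W$ evaluated at its quadratic variation. The motion $W$ is independent of the initial $\sigma$-field, which contains $\bigcap_k\mathcal G_k$. ⊣

## §3. Reduction to a reversed submartingale

Fix a computable subadditive process $(g_n)$. By Corollary 2.2(ii), passing to a sparse computable subsequence does not change the scale $\varepsilon_n$. We use this freedom to replace $g_n/n$ by averages over rapidly growing blocks.

### 3.1. Random blocks

For $k\ge1$, compute integers $R_k\ge1$ with $E(|g_1|-R_k)^+<4^{-k}$. Then compute $1=n_0<n_1<\cdots$ with
$$n_{k-1}\mid n_k,\qquad n_k\ge R_k\,16^{\,n_{k-1}}.\tag{2}$$
In particular, $n_k\ge16^k$ and $2R_kn_{k-1}\le2^{-k}n_k$. If the system is ergodic, we also require
$$E\bigl|g_{n_k}/n_k-a_{n_k}\bigr|<4^{-k}\qquad(k\ge1).\tag{3}$$
This is possible because $E|g_n/n-a_n|$ is computable in $n$ and, in that case, tends to $0$.

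For $n\ge n_1$, let $k(n)$ be the $k$ with $n_k\le n<n_{k+1}$. Corollary 2.2(ii) gives, for each fixed integer $r$,
$$\varepsilon_{k(n)+r}/\varepsilon_n\to1.\tag{4}$$

Let $(x_i)_{i\in\mathbb Z}$ be the natural extension of the system: each $x_i$ has law $\mu$, and $x_{i+1}=Tx_i$. Independently, choose $(U_k)_{k\ge0}$ with $U_k$ uniform on $\{0,\dots,n_k-1\}$ and $U_{k+1}\equiv U_k\pmod{n_k}$. The law $P$ of $\omega=((x_i),(U_k))$ is computable. It is preserved by the invertible map $S$ that replaces $x_i$ by $x_{i+1}$ and $U_k$ by $U_k+1\bmod n_k$. We regard functions on the original system as functions of $x_0$.

For a finite interval $I$ of integers, put $g(I)=g_{|I|}(x_{\min I})$. Almost surely, $g(I\cup I')\le g(I)+g(I')$ for all adjacent intervals $I,I'$.

**Lemma 3.1.** *For almost every $\omega$, the real $\Omega$ is ML-random relative to $\omega$, and $g(I)$ is $\omega$-computable uniformly in $I$.*

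*Proof.* The first claim is Lemma 2.3. For the second, compute rational step functions $s_{n,j}$ with $\|g_n-s_{n,j}\|_1\le4^{-j}$. By the Borel–Cantelli lemma, almost surely $|g_n(x_i)-s_{n,j}(x_i)|\le2^{-j}$ for all but finitely many triples $(i,n,j)$ with $j\ge|i|+n$. A program can avoid the finitely many exceptions. ⊣

Let $I_k=[-U_k,n_k-U_k)$. Its translates by multiples of $n_k$ are the *$k$-blocks*. Each $(k+1)$-block is a union of $k$-blocks. Define
$$B_k=g(I_k)/n_k,\qquad\mathcal G_k=\sigma(S^{-U_k}\omega).$$
Thus $B_k\circ S^i=g(I)/n_k$, where $I$ is the $k$-block containing $i$. Every $S$-invariant function, including $\gamma$, is $\mathcal G_k$-measurable up to null sets.

**Lemma 3.2.** *The $\sigma$-fields $\mathcal G_k$ decrease, and for integrable $F$,*
$$E[F\mid\mathcal G_k]=\frac1{n_k}\sum_{i\in I_k}F\circ S^i.\tag{5}$$
*Moreover, $EB_k=a_{n_k}$, $E[B_j\mid\mathcal G_k]\ge B_k$ for $j<k$, and $B_k\to\gamma$ almost surely.*

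*Proof.* Put $\omega'=S^{-U_k}\omega$. Its coordinate $U_{k+1}(\omega')$ equals $U_{k+1}-U_k$, so $\omega'$ determines $S^{-U_{k+1}}\omega$. Hence the $\sigma$-fields decrease.

Since $S$ preserves $P$, the probability $P(U_k=u,\ \omega'\in A)$ does not depend on $u$. Thus $U_k$ is independent of $\omega'$, which gives (5).

Stationarity gives the value of $EB_k$, and (5) with subadditivity gives the inequality. Hence $(B_k)$ is a reversed submartingale with means bounded below, and it converges almost surely. The limit is $\gamma$, because $E|B_k-\gamma|=E|g_{n_k}/n_k-\gamma|\to0$. ⊣

**Lemma 3.3.** *For every $r\ge1$,*
$$\sum_kE\bigl[\Phi(B_k-B_{k+r});\ |B_{k+r}-\gamma|\le1\bigr]<\infty.$$

*Proof.* The function $\psi(y)=\ln(1+e^y)$ is positive, increasing, convex, and Lipschitz. Choose $\kappa>0$ with $\psi''\ge2\kappa$ on $[-2,2]$. Then
$$\psi(y+t)-\psi(y)-\psi'(y)t\ge\kappa\,\Phi(t)\,\mathbf 1\{|y|\le1\}.$$
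This follows from Taylor's formula for $|t|\le1$, and then from convexity in $t$ for $|t|>1$.

Take $y=B_{k+r}-\gamma$ and $t=B_k-B_{k+r}$. Lemma 3.2 gives $E[\psi'(y)t]\ge0$. The $k$th term of the series is therefore at most
$$\kappa^{-1}\bigl(E\psi(B_k-\gamma)-E\psi(B_{k+r}-\gamma)\bigr),$$
and these bounds telescope. ⊣

### 3.2. Oscillation between block lengths

For $k\ge1$ and an interval $I$ that is a union of $(k-1)$-blocks, let
$$s_k(I)=\sum_{i\in I}B_{k-1}\circ S^i-g(I)\ge0.$$
Let $\mathcal I_k$ be the finite family of such intervals with $0\in I\subseteq I_{k+2}$. Put
$$C_k=\max_{I\in\mathcal I_k}\frac1{|I|}\sum_{i\in I}\bigl|B_{k-1}\circ S^i-B_{k+2}\bigr|,\qquad
D_k=\max_{I\in\mathcal I_k}\frac{s_k(I)}{|I|}.$$
The numbers $d_k=a_{n_{k-1}}-a_{n_{k+2}}$ are uniformly computable, nonnegative, and summable.

**Lemma 3.4.** *We have $P(D_k>\lambda)\le2d_k/\lambda$ for $\lambda>0$. Almost surely, $\sum_k(C_k^2+D_k^2)<\infty$ and $C_k+D_k=o(\sqrt{\varepsilon_k})$.*

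*Proof.* The set $A=\{i\in I_{k+2}:D_k\circ S^i>\lambda\}$ is covered by intervals $I\subseteq I_{k+2}$ that are unions of $(k-1)$-blocks and satisfy $s_k(I)>\lambda|I|$. A minimal subcover, ordered from left to right, splits into two disjoint families by taking alternate members. By subadditivity of $g$, the sum of $s_k$ over a disjoint family is at most $s_k(I_{k+2})$. Hence $|A|\le2s_k(I_{k+2})/\lambda$. By (5),
$$P(D_k>\lambda)=\frac{E|A|}{n_{k+2}}\le\frac{2Es_k(I_{k+2})}{\lambda n_{k+2}}=\frac{2d_k}{\lambda}.$$
It follows that $E\min(1,D_k^2)\le4d_k$, so $\sum_kD_k^2<\infty$ almost surely.

Next, let $F_k=(B_{k-1}-B_{k+2})\mathbf 1\{|B_{k+2}-\gamma|\le1\}$. For $i\in I_{k+2}$, we have $B_{k+2}\circ S^i=B_{k+2}$ and $\gamma\circ S^i=\gamma$. Thus $C_k\le F_k^*$ for all large $k$, almost surely. By (1) and Lemma 3.3 with $r=3$, we get $\sum_kC_k^2<\infty$ almost surely.

The last claim follows from Lemma 3.1 and Corollary 2.2(iii), since $(C_k^2+D_k^2)$ is $\omega$-computable. ⊣

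In the rest of this section, $k$ stands for $k(n)$. Let $J^-$ be the union of the $(k-1)$-blocks contained in $[0,n)$, and let $J^+$ be the union of those meeting $[0,n)$. Put
$$\bar g_n=\sum_{i\in J^-}B_{k-1}\circ S^i.$$
This is the sum of $g$ over the $(k-1)$-blocks in $[0,n)$. The next definition will allow us to treat losses that are not subadditive.

**Definition 3.5.** A sequence $(G_n)$ of measurable functions of $x_0$ is *admissible* if, almost surely,
$$g_n/n-O(2^{-k})\le G_n\le\bar g_n/n+O(2^{-k}).$$

**Proposition 3.6.** *The sequence $(g_n/n)$ is admissible. Every admissible sequence satisfies, almost surely,*
$$G_n=B_{k+2}+o(\sqrt{\varepsilon_n}).\tag{6}$$
*If the system is ergodic, it also satisfies, almost surely,*
$$-2D_k-O(2^{-k})\le G_n-a_{n_{k-1}}\le O(2^{-k}).\tag{7}$$

*Proof.* We have $|J^+\setminus J^-|\le2n_{k-1}\le2^{-k}n/R_k$ and $|J^+|\le2n$. Hence
$$\frac1n\sum_{i\in J^+\setminus J^-}|g_1(x_i)|\le2^{-k}+2\bigl((|g_1|-R_k)^+\bigr)^*.$$
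By (1) and the Borel–Cantelli lemma, the right side is almost surely $O(2^{-k})$. Splitting off the boundary points one at a time gives
$$g(J^+)/n-O(2^{-k})\le g_n/n\le\bar g_n/n+O(2^{-k}).$$
In particular, $(g_n/n)$ is admissible.

The probability that $[0,n_{k+1})\not\subseteq I_{k+2}$ is at most $n_{k+1}/n_{k+2}\le2^{-k}$. So, almost surely, $J^+\in\mathcal I_k$ for all large $n$. An admissible sequence therefore satisfies
$$\frac1n\sum_{i\in J^+}B_{k-1}\circ S^i-2D_k-O(2^{-k})\le G_n\le\frac1n\sum_{i\in J^-}B_{k-1}\circ S^i+O(2^{-k}).$$
Both normalized sums lie within $2C_k+2^{-k}|B_{k+2}|$ of $B_{k+2}$. Now (6) follows from Lemma 3.4, Corollary 2.2(i), and (4).

In the ergodic case, (1), (3), and the Borel–Cantelli lemma give $(B_{k-1}-a_{n_{k-1}})^*=O(2^{-k})$ almost surely. Both normalized sums are then $a_{n_{k-1}}+O(2^{-k})$, which proves (7). ⊣

## §4. Rate of convergence

### 4.1. Approximation by Brownian motion

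The following is our main result.

**Theorem 4.1.** *Let $(g_n)$ be a computable subadditive process with limit $\gamma$. There is a $T$-invariant function $V$ with values in $[0,\infty)$ such that the following hold for $G_n=g_n/n$, and more generally for every admissible $(G_n)$.*

(i) *On an extension of the probability space, there are a standard Brownian motion $W$, independent of the invariant $\sigma$-field, and random times $\tau_n\ge0$ such that, almost surely,*
$$G_n-\gamma=W(\tau_n)+o(\sqrt{\varepsilon_n}),\qquad\tau_n/\varepsilon_n\to V.$$

(ii) *$(G_n-\gamma)/\sqrt{\varepsilon_n}\Rightarrow\sqrt V\,N$, where $N$ is standard normal and independent of $V$.*

(iii) *Almost surely, for both signs,*
$$\limsup_n\frac{\pm(G_n-\gamma)}{\sqrt{2\varepsilon_n\ln\ln(1/\varepsilon_n)}}=\sqrt V.$$

We first apply the results of Section 2.2 along each sample path. Then we truncate the increments of $(B_k)$ and embed them. Put $\Delta_k=B_k-B_{k+1}$, and recall that $E_k=E[\,\cdot\mid\mathcal G_{k+1}]$.

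**Lemma 4.2.** *Almost surely, the following hold.*

(i) *The limit $V=\lim_k\varepsilon_k^{-1}\sum_{j\ge k}\Delta_j^2$ exists and is finite.*

(ii) *$E_k\Delta_k\ge0$ and $\sum_{j\ge k}E_j\Delta_j=O(\varepsilon_k)$.*

(iii) *$\sum_k\Lambda_k<\infty$, where $\Lambda_k=E_k\Lambda(\Delta_k/\sqrt{\varepsilon_k})$.*

*Proof.* The event $|B_{k+1}-\gamma|\le1$ belongs to $\mathcal G_{k+1}$ and occurs for all large $k$. Lemma 3.3 with $r=1$ therefore shows that $\sum_k\Delta_k^2$ and $\sum_kE_k\Phi(\Delta_k)$ are almost surely finite. By Lemma 3.2, the series $\sum_kE_k\Delta_k$ has nonnegative terms and finite expectation.

By (5), the conditional law of $\Delta_k$ given $\mathcal G_{k+1}$ is uniform on the list
$$(B_k\circ S^i-B_{k+1})_{i\in I_{k+1}}.$$
For $\omega$ as in Lemma 3.1, this list and $\Delta_k$ are $\omega$-computable uniformly in $k$. Theorem 2.1 with $Z=\omega$ gives (i) and (ii), and Lemma 2.4 gives (iii). ⊣

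Almost surely, $B_k\circ S=B_k$ for all large $k$. Hence $V$ is $S$-invariant.

*Proof of Theorem 4.1.* (i). Let
$$\chi_k=\mathbf 1\{|\Delta_k|\le\sqrt{\varepsilon_k},\ |B_{k+1}-\gamma|\le1\},\qquad Y_k=\chi_k\Delta_k-E_k[\chi_k\Delta_k].$$
Each $Y_k$ is bounded and $\mathcal G_k$-measurable, and $E_kY_k=0$. Lemma 3.3 gives $\sum_kEY_k^2<\infty$. Moreover,
$$E_kY_k^4\le16E_k[\chi_k\Delta_k^4]\le16\varepsilon_k^2\Lambda_k.\tag{8}$$

Since $P(|\Delta_k|>\sqrt{\varepsilon_k}\mid\mathcal G_{k+1})\le\Lambda_k$, Lemma 2.5(i) shows that almost surely $\chi_k=1$ for all large $k$. For these $k$,
$$|\Delta_k-Y_k|\le E_k\Delta_k+E_k\bigl[|\Delta_k|;\ |\Delta_k|>\sqrt{\varepsilon_k}\bigr]\le E_k\Delta_k+\sqrt{\varepsilon_k}\,\Lambda_k.$$
By Lemma 4.2, $\sum_{j\ge k}|\Delta_j-Y_j|=o(\sqrt{\varepsilon_k})$. Using the triangle inequality in $\ell^2$ for the second assertion, we obtain almost surely
$$B_k-\gamma=\sum_{j\ge k}Y_j+o(\sqrt{\varepsilon_k}),\qquad\sum_{j\ge k}Y_j^2=(V+o(1))\varepsilon_k.\tag{9}$$

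Apply Lemma 2.6 to $(Y_k)$, and put $\eta_k=(\theta_k-Y_k^2)/\varepsilon_k$. Then $E[\eta_k\mid\mathcal H_{k+1}]=0$. By (8), $E[\eta_k^2\mid\mathcal H_{k+1}]\le C'\Lambda_k$ for a constant $C'$. Hence $\sum_k\eta_k$ converges almost surely by Lemma 2.5(ii). Since $\varepsilon_k$ decreases to $0$, summation by parts gives
$$\Bigl|\sum_{j\ge k}(\theta_j-Y_j^2)\Bigr|\le2\varepsilon_k\sup_{l\ge k}\Bigl|\sum_{j\ge l}\eta_j\Bigr|=o(\varepsilon_k).$$
Thus $\sum_{j\ge k}\theta_j=(V+o(1))\varepsilon_k$. With $\tau_n=\sum_{j\ge k(n)+2}\theta_j$, the two estimates in (i) follow from (4), (6), and (9). The independence follows from Lemma 2.6, because invariant functions are measurable for every $\mathcal G_k$.

(ii). The process $W_n(t)=W(t\varepsilon_n)/\sqrt{\varepsilon_n}$ is a standard Brownian motion independent of $V$. By continuity of its paths, $W_n(\tau_n/\varepsilon_n)-W_n(V)\to0$ in probability. The variable $W_n(V)$ has the law of $\sqrt V\,N$.

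(iii). Put $b(u)=\sqrt{2u\ln\ln(1/u)}$. The reflection principle and the Borel–Cantelli lemma along $u=2^{-j}$ give the standard estimate
$$\limsup_{u\downarrow0}\frac{\sup\{|W(s)-W(s')|:\ 0\le s,s'\le Ru,\ |s-s'|\le\delta u\}}{b(u)}\le C\sqrt\delta.$$
It holds almost surely for all $R,\delta>0$, with an absolute constant $C$. Since $\varepsilon_{n+1}/\varepsilon_n\to1$, it implies that $W(\tau_n)-W(Vu)=o(b(u))$ uniformly for $u\in[\varepsilon_{n+1},\varepsilon_n]$. Khinchin's law of the iterated logarithm at time $0$ gives $\limsup_{u\downarrow0}\pm W(Vu)/b(u)=\sqrt V$. This proves (iii).

Finally, (iii) shows that $V$ is almost surely a function of $x_0$. Since $V$ is $S$-invariant, this function is $T$-invariant. ⊣

### 4.2. Case of ergodic systems

For ergodic systems the Gaussian term vanishes. The error then has a deterministic main term, with occasional downward excursions.

**Theorem 4.3.** *Let $(g_n)$ be a computable subadditive process on an ergodic system. Its limit $\gamma$ is a right-c.e. real, and $c=\partial(-\gamma)$ is positive if and only if $\gamma$ is ML-random. The following hold for $G_n=g_n/n$, and more generally for every admissible $(G_n)$.*

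(i) *$(G_n-\gamma)/\varepsilon_n\to c$ in probability.*

(ii) *$\limsup_n(G_n-\gamma)/\varepsilon_n=c$ almost surely.*

(iii) *If $\varphi:(0,1]\to(0,\infty)$ is nondecreasing and $\int_0^1dt/\varphi(t)<\infty$, then $G_n-\gamma=o(\varphi(\varepsilon_n))$ almost surely.*

*Proof.* The computable sequence $(a_{n_k})$ is nonincreasing with limit $\gamma$. Theorem 2.1 gives the claim about $c$. With (4), it also gives
$$a_{n_{k(n)-1}}-\gamma=(c+o(1))\varepsilon_n.$$
We have $2^{-k}=o(\varepsilon_k)$ and $d_k=o(\varepsilon_k)$ by Corollary 2.2. Lemma 3.4 then shows that $D_k/\varepsilon_k\to0$ in probability. Now (7) gives (i) and the upper bound in (ii). The lower bound in (ii) follows from (i) by passing to an almost surely convergent subsequence.

For (iii), the weights $w_k=1/\varphi(\varepsilon_k/2)$ are nondecreasing. By Theorem 2.1, there is $C$ with
$$\sum_{j\ge k}d_j\le C\varepsilon_k=C\sum_{j\ge k}z_{j+1}$$
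for all $k$. Summation by parts yields
$$\sum_kd_kw_k\le C\sum_kz_{k+1}w_k\le C\int_0^1\frac{dt}{\varphi(t/2)}<\infty.$$
By Lemma 3.4 and the Borel–Cantelli lemma, $D_k=o(\varphi(\varepsilon_k/2))$ almost surely. For large $n$, we have $\varepsilon_{k(n)}/2\le\varepsilon_n$. Also $t/\varphi(t)\le\int_0^tds/\varphi(s)\to0$ as $t\downarrow0$, so $\varepsilon_n=o(\varphi(\varepsilon_n))$. The claim follows from (7). ⊣

The integral condition cannot be weakened.

**Proposition 4.4.** *There is a computable subadditive process on an ergodic system with the following property. For every nondecreasing $\varphi:(0,1]\to(0,\infty)$ with $\int_0^1dt/\varphi(t)=\infty$,*
$$\liminf_n\frac{g_n/n-\gamma}{\varphi(\varepsilon_n)}=-\infty\quad\text{almost surely}.$$

*Proof.* Compute primes $p_1<p_2<\cdots$ with $z_kp_k\ge1+2^k\sum_{j<k}p_j$. Put $\ell_k=\lceil z_kp_k\rceil$ and $q_k=\ell_k/p_k$, so that $z_k\le q_k\le2z_k$. The rotation of $\prod_k\mathbb Z/p_k\mathbb Z$ by $(1,1,\dots)$ is computable and ergodic for the uniform measure.

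For a point $y$, call $[i,i+\ell_k)$ a *$k$-stretch* if $y_k+i\equiv0\pmod{p_k}$. Let $-g_n$ be the sum of the lengths of all stretches contained in $[0,n)$. This is a computable subadditive process. Since $a_n=-\sum_kq_k(n-\ell_k+1)^+/n$, its limit is $\gamma=-\sum_kq_k$.

Let $N_k$ be the least $n$ such that $[0,n)$ contains a $k$-stretch. The variables $N_k-\ell_k$ are independent and uniform on $\{0,\dots,p_k-1\}$. Hence, for $0<\lambda\le1/2$,
$$P(\ell_k/N_k\ge\lambda)\ge\min\bigl(1,z_k/(2\lambda)\bigr).$$
The interval $[0,n)$ contains at least $n/p_j-2$ of the $j$-stretches. For large $k$, it follows that
$$\frac{g_{N_k}}{N_k}\le-\sum_{j<k}q_j+2^{1-k}-\frac{\ell_k}{N_k}\le\gamma+3\varepsilon_k-\frac{\ell_k}{N_k}.$$

Fix $A>0$ and let $\psi(t)=A\varphi(t)+3t$, which tends to $0$ as $t\downarrow0$. We have $\int_0^1dt/\psi(t)=\infty$. Otherwise $t=o(\psi(t))$, so $\psi\sim A\varphi$, contrary to the assumption on $\varphi$. Therefore $\sum_kz_k/\psi(\varepsilon_k)=\infty$.

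By the second Borel–Cantelli lemma, almost surely $\ell_k/N_k\ge\psi(\varepsilon_k)$ for infinitely many $k$. Since $N_k\ge k$, all large such $k$ satisfy $g_{N_k}/N_k-\gamma\le-A\varphi(\varepsilon_{N_k})$. As $A$ is arbitrary, the claim follows. ⊣

**Remark 4.5.** Let $g_n$ be the Birkhoff sums of an $L^2$-computable function on any computable system. The numbers $\|g_n\|_2$ form a computable subadditive process on a one-point system. Also $\|g_n/n-\gamma\|_2^2=\|g_n/n\|_2^2-\|\gamma\|_2^2$. By Theorem 4.3, the ratio $\|g_n/n-\gamma\|_2^2/\varepsilon_n$ converges, and its limit is positive exactly when $\|\gamma\|_2$ is ML-random. Thus $V$ can be nonzero only if the norm appearing in [1] is ML-random.

## §5. Predictions for stationary models

In this section, the model $\mu$ is a computable stationary measure on $\{0,1\}^{\mathbb N}$ and $T$ is the shift. The *average loss* of a semi-measure $\xi$ is
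$$L_n(\xi)=-\frac1n\ln\xi(X_{\le n}).$$
For a measure $\xi$, this is the mean of the losses $-\ln\xi(X_i\mid X_{<i})$ over $i\le n$. Let $h=\lim_nL_n(\mu)$ be the Shannon–McMillan–Breiman limit. If $\mu$ is ergodic, then $h$ is its entropy rate.

### 5.1. Losses of general predictions

In [14], the measure that a prediction has to dominate depends on the model. Here one measure serves for all computable stationary models.

**Theorem 5.1.** *There is a computable measure $\nu$ with the following property. For every computable stationary $\mu$, there is a finite invariant function $V\ge0$ such that every semi-measure $\xi$ dominating $\nu$ or $\mu$ satisfies the following.*

(i) *The conclusions of Theorem 4.1 hold for $G_n=L_n(\xi)$ and $\gamma=h$, with this $V$.*

(ii) *If $\mu$ is ergodic, the conclusions of Theorem 4.3 hold for $G_n=L_n(\xi)$ and $\gamma=h$.*

(iii) *The expected excess loss $E_\mu[L_n(\xi)-L_n(\mu)]$ is $o(\varepsilon_n)$.*

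*Claims (i) and (ii) also hold for $G_n=(\ln2)K(X_{\le n})/n$, where $K$ is prefix-free complexity.*

The measure $\nu$ is a mixture of the kind used by Ryabko [16]. The comparison with $\mu$ below is Barron's argument [3].

*Proof.* For $0\le r<m$, define a measure $\nu_{m,r}$ as follows. The first $r$ bits are uniform, and the remaining bits are grouped into words of length $m$. After $M$ words, of which $M_\sigma$ equal $\sigma$, the next word is $\sigma$ with probability $(M_\sigma+1)/(M+2^m)$. Let
$$\nu=\sum_{m\ge1}\sum_{0\le r<m}\frac{\nu_{m,r}}{m2^m}.$$
Suppose that $Q\ge0$ has total mass at most $1$ on $\{0,1\}^m$. By the multinomial theorem, the probability that this rule gives to words $\sigma_1,\dots,\sigma_M$ satisfies
$$\binom{M+2^m-1}{M}^{-1}\frac{\prod_\sigma M_\sigma!}{M!}\ge(M+1)^{-2^m}\prod_iQ(\sigma_i).\tag{10}$$

Now fix $\mu$. The formula
$$w(\sigma)=\frac{\mu(\sigma)+2^{-|\sigma|}}{2|\sigma|(|\sigma|+1)}$$
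defines a probability distribution on the nonempty strings. Let $g(\sigma)$ be the minimum of $-\sum_i\ln w(\sigma_i)$ over all factorizations $\sigma=\sigma_1\cdots\sigma_l$ into nonempty strings. Then $g_n=g(X_{\le n})$ is a nonnegative computable subadditive process, and
$$g_n\le-\ln\mu(X_{\le n})+\ln(2n(n+1)),\qquad\sum_{|\sigma|=n}e^{-g(\sigma)}\le1.\tag{11}$$
For the second inequality, draw strings independently from $w$. The sum is at most the probability that some initial segment of the draws has total length $n$.

Let $Q\ge0$ have total mass at most $1$ on the strings of each length. Markov's inequality gives $\mu\{Q(X_{\le n})>n^2\mu(X_{\le n})\}\le n^{-2}$. Thus, almost surely,
$$-\ln Q(X_{\le n})\ge-\ln\mu(X_{\le n})-O(\ln n).\tag{12}$$
Taking $Q=e^{-g}$ and using (11), we get $L_n(\mu)=g_n/n+O(n^{-1}\ln n)$ almost surely. In particular, $\gamma=h$.

We show that $(L_n(\xi))$ is admissible for $(g_n)$. Write $k=k(n)$, and note that $n^{-1/2}\le2^{-k}$. The lower bound in Definition 3.5 follows from (12) with $Q=\xi$. If $\xi$ dominates $\mu$, the upper bound follows from the admissibility of $(g_n/n)$.

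Suppose that $\xi$ dominates $\nu$. Take $m=n_{k-1}$ and $r\equiv-U_{k-1}\pmod m$. The complete words that $\nu_{m,r}$ reads in $X_{\le n}$ correspond to the $(k-1)$-blocks in $[0,n)$. Apply (10) with $Q=e^{-g}$. An unfinished last word costs at most $\ln(n+2^m)$. The first $r$ bits and the weight of $\nu_{m,r}$ together cost at most $3m$. Since $2^m\le n^{1/4}$ by (2),
$$-\ln\nu(X_{\le n})\le\bar g_n+O(n^{1/2}),\tag{13}$$
with an absolute constant. This proves admissibility, and hence (i) and (ii).

For complexity, use (12) with $Q=2^{-K}$ and the coding bound $K(\sigma)\le-\log_2\mu(\sigma)+O(\ln(|\sigma|+1))$.

In (iii), the expectation is nonnegative by Jensen's inequality. It is $O(1/n)$ if $\xi$ dominates $\mu$. Suppose that $\xi$ dominates $\nu$. We have $E\bar g_n\le na_{n_{k-1}}$ because $g\ge0$, and $a_n\ge a_{n!}$ by subadditivity. By (11) and (13),
$$E_\mu[L_n(\xi)-L_n(\mu)]\le a_{n_{k(n)-1}}-a_{n!}+O(n^{-1/2}).$$
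The sequences $(a_{n_{k(n)-1}})$ and $(a_{n!})$ are computable and nonincreasing, with the same limit. By Theorem 2.1 and Corollary 2.2(i), the right side is $o(\varepsilon_n)$. ⊣

### 5.2. Models attaining the rates

We first show that the Gaussian term really occurs, both for frequencies and for losses. The construction uses a skew product with a measurable transfer function, an idea of Furstenberg [6].

**Proposition 5.2.** *There is a computable stationary measure $\mu_0$ for which $V>0$ almost surely, both in Theorem 4.1 for $g_n=X_1+\dots+X_n$ and in Theorem 5.1.*

*Proof.* Let $u$ be a uniform $2$-adic integer with digits $u_1,u_2,\dots$, starting from the least significant. Put
$$\rho_m(u)=\sum_{j\le m}(-1)^{u_j}\sqrt{z_j},\qquad\rho(u)=\lim_m\rho_m(u).$$
The limit exists almost surely, since $\sum_jz_j<\infty$. Let $\beta$ be uniform on $\mathbb R/2\pi\mathbb Z$ and independent of $u$, and let $\vartheta_i=\beta+\rho(u+i)$. Given these angles, draw independent bits, with $X_{i+1}=1$ having probability
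$$p(\vartheta_i)=(2+\cos\vartheta_i)/8.$$
Let $\mu_0$ be the law of $X$. It is stationary.

The angle $\vartheta_0$ is uniform and independent of $u$. With probability at least $1-n2^{-m}$, adding any $i<n$ to $u$ changes only its first $m$ digits. In that case, these digits determine all the differences $\vartheta_i-\vartheta_0$ for $i<n$. Hence $\mu_0$ is computable.

We next express the frequency and the loss as averages over the angles. Let $\Pi_n$ be the conditional probability of the observed string $X_{\le n}$ given $(u,\vartheta_0)$, and let $H$ be the binary entropy function in nats. By Chebyshev's inequality,
$$\frac1n\sum_{i\le n}X_i=\frac1n\sum_{i<n}p(\vartheta_i)+O_P(n^{-1/2}),\qquad
-\frac{\ln\Pi_n}n=\frac1n\sum_{i<n}H(p(\vartheta_i))+O_P(n^{-1/2}).\tag{14}$$
Markov's inequality gives $\mu_0(X_{\le n})/\Pi_n=O_P(1)$.

For a bound in the other direction, take $m=\lceil2\log_2n\rceil$. With probability at least $1-1/n$, no carry leaves the first $m$ digits. Consider then the pairs $(u',\vartheta_0')$ with the same first $m$ digits and $|\vartheta_0'-\vartheta_0|\le1/n$. They give $X_{\le n}$ a probability of at least a constant times $\Pi_n$, because $\ln p$ and $\ln(1-p)$ are Lipschitz. They have measure at least a constant times $n^{-3}$. Thus the second formula in (14) also holds for $L_n(\mu_0)$.

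Let $F$ be $p$ or $H\circ p$. Define $F_m(y)=EF(y+\rho_m(u))$ and $F_\infty(y)=EF(y+\rho(u))$. The tail $t_m=\rho(u)-\rho_m(u)$ is independent of $\rho_m(u)$, with mean $0$ and variance $\varepsilon_m$. Taylor's formula gives $F_m=F_\infty+O(\varepsilon_m)$ uniformly. By Corollary 2.2(iii), $\sup_{j>m}z_j=o(\varepsilon_m)$. Lindeberg's theorem therefore gives $t_m/\sqrt{\varepsilon_m}\Rightarrow N$.

As $i$ runs through $[0,2^m)$, the first $m$ digits of $u+i$ take every value once. The later digits can differ from those of $u$ only up to the first zero digit of $u$ after position $m$. The distance to that digit has a geometric law that does not depend on $m$. Hence
$$\max_{i<2^m}\bigl|\rho(u+i)-\rho_m(u+i)-t_m\bigr|=o_P(\sqrt{\varepsilon_m}).$$
It follows that
$$2^{-m}\sum_{i<2^m}F(\vartheta_i)=F_m(\beta+t_m)+o_P(\sqrt{\varepsilon_m})=F_\infty(\beta)+F_\infty'(\beta)\,t_m+o_P(\sqrt{\varepsilon_m}).$$
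So the limit of the frequency or the loss is $F_\infty(\beta)$. Since $\varepsilon_{2^m}/\varepsilon_m\to1$, Theorem 4.1(ii) along $n=2^m$ shows that $\sqrt V\,N$ has the law of $F_\infty'(\beta)N$, with $N$ independent of $\beta$.

The function $F$ is real analytic and is a strictly increasing function of the cosine, so its first Fourier coefficient is nonzero. The Fourier coefficients of $F_\infty$ are those of $F$ multiplied by numbers of modulus at most $1$. The first multiplier is $\prod_j\cos\sqrt{z_j}>0$. Thus $F_\infty$ is real analytic and nonconstant, and $F_\infty'(\beta)\ne0$ almost surely. The law of $\sqrt V\,N$ therefore has no atom at $0$, and $V>0$ almost surely. ⊣

**Corollary 5.3.** *For all sufficiently general computable stationary models $\mu$, we have $\mu(V>0)>0$, both for the frequency of ones and for the loss in Theorem 5.1.*

*Proof.* Let $\mu$ dominate $\mu_0$. The law of the iterated logarithm, applied to the frequency or to $L_n(\nu)$, expresses $V$ as a function of $X$ that does not involve the model. This function is positive on a set of $\mu_0$-measure $1$, and that set has positive $\mu$-measure. ⊣

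Finally, the constant in the ergodic case can also be positive for the loss.

**Proposition 5.4.** *There is a computable stationary ergodic measure with entropy rate $h=(1-\Omega/2)\ln2$. For this model, $(L_n(\xi)-h)/\varepsilon_n\to(\ln2)/2$ in probability for every semi-measure $\xi$ dominating $\nu$.*

*Proof.* By the Kraft–Chaitin theorem, there is a computable sequence $(\sigma_k)_{k\ge1}$ of pairwise incomparable strings, all beginning with $1$, such that $\sum_k2^{-|\sigma_k|}=\Omega/2$. Let $u$ be a uniform $2$-adic integer, and let $(b_i)_{i\in\mathbb Z}$ be independent fair bits, independent of $u$.

Say that $i$ has *type $k$* if the digits of $u+i$ begin with $\sigma_k$, and that $i$ is *free* if it has no type. Put $X_i=b_i$ for free $i$, and $X_i=b_{i-2^k-1}$ for $i$ of type $k$. In the second case, $u+i-2^k-1$ is even. So position $i-2^k-1$ is free, and $X_i$ copies its bit. The process is a factor of the product of an odometer and a Bernoulli shift. It is therefore stationary and ergodic.

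Suppose that $1\le i\le n$ has type $k$ with $2^{k-1}>n$. No other position in $[1,n]$ uses $b_{i-2^k-1}$ or $b_i$. We may thus treat all such positions as free without changing the law of $X_{\le n}$. Only finitely many types remain, so this law is computable uniformly in $n$.

Given $u$, the free positions carry independent fair bits. Hence $h\ge(1-\Omega/2)\ln2$. Conversely, fix $j$. Finitely many digits of $u$ determine all positions of type at most $j$. Beyond position $2^j+1$, their bits are determined by earlier bits. Hence
$$h\le\Bigl(1-\sum_{k\le j}2^{-|\sigma_k|}\Bigr)\ln2.$$
Letting $j\to\infty$ gives the value of $h$. Since $\partial(-h)=(\ln2)/2$, Theorem 5.1(ii) completes the proof. ⊣
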